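# The Statistical Price of Adversarial Robustness for Learned Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust generalization bounds for models that learn a representation are usually derived one architecture at a time. They pay for the adversary with stability assumptions or with factors of the width and dimension. We show that this payment is unnecessary for real-valued models. For every hypothesis class, convex loss and threat model, an average of adversarially trained models has excess robust risk at most twice the *standard* Rademacher complexity. For the absolute loss, the robust and standard minimax risks of every class therefore agree up to logarithms, and up to a factor of 16 among learners that output mixtures of hypotheses. A second construction extends the standard rates, up to logarithms, to non-convex margin losses and to fast rates for the square loss. Classification with many labels behaves differently. We exhibit a class that is learnable with error $1/(m+1)$ from $m$ samples, yet cannot be learned from any number of samples under $\ell_2$ perturbations in $\mathbb R^4$. As applications, we obtain guarantees for supervised sparse coding without an encoder gap or incoherence, and for deep networks without dependence on width or input dimension.

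## 1 Introduction

Does a predictor need more data if it must withstand perturbations of its input? Sulam, Muthukumar and Arora (2020) studied this question for a model that learns its own features, a linear classifier on top of a Lasso encoder. Their bound is close to the non-adversarial one. It requires an incoherent dictionary and an *encoder gap* exceeding twice the attack radius, which together make the model stable in its parameters. They left open whether such guarantees hold for the whole class, and whether they extend to other representations.

The same difficulty appears throughout the literature. An attack depends on the model it targets, so the class of robust losses can be much richer than the class of predictors. For binary classes of finite VC dimension, Montasser (2026) and Hanneke and Shaeiri (2026) recently showed that this richness need not cost samples. Learned representations, however, are usually analyzed through norms and margins, and their VC dimension may be infinite.

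This work makes two contributions. The first is that, for real-valued models, robustness is essentially free in the distribution-free sense. The standard Rademacher complexity controls the excess robust risk for every convex loss (Theorem 4.1). This yields a comparison of minimax risks that holds class by class (Theorem 4.2). Averaging alone does not handle non-convex losses or give fast rates. For those, we show that any class can be replaced by a finite surrogate that is nearly as robust, and whose entropy *in the uniform norm on the whole input space* matches the empirical entropy of the original (Theorem 4.3 and Lemma 4.4).

The second contribution is that learnability alone does not imply robust learnability (Theorem 5.1). With $K$ labels, robustness can multiply the sample complexity by $\Omega(\sqrt{\log K})$. With countably many labels, it can make learning impossible.

These results are statistical. Our learners may output predictors outside the class, and we make no claim that they are computationally efficient.

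## 2 Preliminaries and Background

Let $\mathcal H$ be a class of functions from an input space $\mathcal X$ to a convex set of predictions, and let $\ell(y,\cdot)$ be a loss with values in $[0,b]$. We write $L_\ell$ for its Lipschitz constant when it has one. A sample $S=(Z_1,\dots,Z_m)$, with $Z_i=(x_i,y_i)$, is drawn i.i.d. from an unknown distribution $P$. The subsample indexed by $T\subseteq[m]$ is $S_T$, and $S_{-i}$ omits $Z_i$. The letters $c,C$ denote positive universal constants. We assume measurability throughout.

**Adversarial Learning.** A *threat model* assigns to each input $x$ a nonempty set $\mathcal U(x)\subseteq\mathcal X$, known to the learner. The main example is the closed $\ell_2$ ball of radius $\nu$. Standard learning is the case $\mathcal U(x)=\{x\}$. We write

$$\tilde\ell(f,Z)=\sup_{z\in\mathcal U(x)}\ell(y,f(z)),\qquad \tilde R(f)=\mathbb E\,\tilde\ell(f,Z),\qquad \tilde R^*=\inf_{f\in\mathcal H}\tilde R(f).$$

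A *training rule* $A$ maps finite samples to $\mathcal H$ and ignores their order. It is a *robust ERM* if it minimizes $\sum_i\tilde\ell(f,Z_i)$ over $\mathcal H$. If the minimum is not attained, approximate minimizers add an arbitrarily small term to our bounds. The *half-sample average* of $A$ is

$$\bar A(S)=2^{-m}\sum_{T\subseteq[m]}A(S_T).$$

**Standard complexity.** Let $\sigma_i$ be independent uniform signs, and define

$$\mathfrak r(S)=\sup_{z_i\in\mathcal U(x_i)}\ \mathbb E_\sigma\sup_{f\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_i\,\ell(y_i,f(z_i)),\qquad \mathfrak r_m=\sup_{|S|=m}\mathfrak r(S).$$

The points $z_i$ are fixed before the signs and the hypothesis are chosen. Thus $\mathfrak r(S)$ is an ordinary Rademacher complexity, and non-adversarial bounds apply to it unchanged. For scalar predictions, let

$$\mathfrak R_m=\sup_{z_1,\dots,z_m\in\mathcal X}\mathbb E_\sigma\sup_{f\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_if(z_i).$$

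The contraction inequality gives $\mathfrak r_m\le L_\ell\mathfrak R_m$. Both sequences are nonincreasing in $m$, by averaging over the omission of one point. Both become nondecreasing when multiplied by $m$, by Jensen's inequality.

For $\mathcal H\subseteq[0,1]^{\mathcal X}$, let $N(\epsilon,m)$ be the largest $\ell_\infty$ covering number, at radius $\epsilon$, of the restriction of $\mathcal H$ to $m$ points. The fat-shattering dimension $\mathrm{fat}_\gamma$ is the largest $k$ with the following property. There are points $x_j$ and levels $s_j$, $j\in[k]$, such that every $\sigma\in\{\pm1\}^k$ has some $f\in\mathcal H$ with $\sigma_j(f(x_j)-s_j)\ge\gamma$ for all $j$.

**Main Assumptions.** The upper bounds assume nothing about $P$ or $\mathcal U$. The hypotheses need not be continuous, either in their input or in their parameters.

## 3 Prior Work

Mehta and Gray (2013) introduced the encoder gap to analyze supervised sparse coding. Sulam et al. (2020) used it to cover the robust loss class through a cover of the parameters. For neural networks, Yin et al. (2019) and Awasthi et al. (2020) studied the Rademacher complexity of the robust loss itself. Xiao et al. (2024) reduced the explicit dependence on width to a logarithm, using entrywise $\ell_1$ norms of the weights. These works bound the generalization gap of individual hypotheses. We instead modify the learner, which lets us use any standard bound.

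Montasser, Hanneke and Srebro (2019) proved that VC classes are robustly learnable, and that leaving the class can be necessary. Their bound involves the dual VC dimension, which may be exponentially large. Attias and Hanneke (2023) treated real-valued classes, with sample complexity governed by the product of the fat-shattering dimension and its dual.

The closest works are those of Montasser (2026), who obtained a bound linear in the VC dimension by bagging robust ERMs, and Hanneke and Shaeiri (2026), who obtained optimal rates for binary classification. The idea of aggregating robust ERMs over subsamples, with a leave-one-out analysis of the aggregate, is Montasser's. Theorem 4.1 is a short adaptation of it. The binary theorems do not directly give scale-sensitive rates. Thresholding may produce infinite VC dimension, and discretizing at a single scale gives $m^{-1/4}$ for classes whose standard rate is $m^{-1/2}$.

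Schmidt et al. (2018) showed that robustness requires more data for particular families of distributions. This is compatible with our upper bounds, which compare worst cases over distributions.

## 4 Generalization bound for robust risk

We begin with convex losses, such as the hinge, logistic and multiclass cross-entropy losses.

**Theorem 4.1.** *Let $\ell(y,\cdot)$ be convex, and let $\mathcal H$ and $\mathcal U$ be arbitrary.*

*(a) For every training rule $A$ and every sample $S$, with $T$ a uniformly random subset of $[m]$,*

$$\frac1m\sum_{i=1}^m\tilde\ell\big(\bar A(S_{-i}),Z_i\big)\le\frac2m\,\mathbb E_T\sum_{i\in T}\tilde\ell\big(A(S_T),Z_i\big)+2\mathfrak r(S).$$

*(b) If $A$ is a robust ERM, then $\mathbb E\,\tilde R(\bar A(S))\le\til de R^*+2\mathfrak r_m$.*

*(c) If $A$ is a robust ERM, $m$ is even and $\hat f=\frac2m\sum_{t=m/2}^{m-1}\bar A(Z_1,\dots,Z_t)$, then with probability at least $1-\delta$,*

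$$\tilde R(\hat f)\le\tilde R^*+4\mathfrak r_m+4b\sqrt{\log(2/\delta)/m}.$$

The coefficient of $\tilde R^*$ is one, and the adversary affects the excess risk only through the region that its inputs can occupy. Part (a) does not require the optimization to succeed. Taking expectations, it bounds the robust risk of the average by the robust training loss of its members, however they were trained.

The next result compares the best possible learners. Take $\mathcal H\subseteq[0,1]^{\mathcal X}$, labels in $[0,1]$ and $\ell(y,u)=|y-u|$. Define

$$\mathcal E_m(\mathcal H,\mathcal U)=\inf_{\hat f}\sup_P\big(\mathbb E\tilde R(\hat f)-\tilde R^*\big),$$

and let $\mathcal E_m(\mathcal H)$ be its value with no adversary. A superscript $\mathrm{co}$ restricts the infimum to learners with outputs in the convex hull of $\mathcal H$.

**Theorem 4.2 (Price of robustness for real-valued classes).** *For every $\mathcal H\subseteq[0,1]^{\mathcal X}$, every threat model $\mathcal U$ and every $m\ge2$,*

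$$\mathcal E^{\rm co}_m(\mathcal H,\mathcal U)\le16\,\mathcal E^{\rm co}_m(\mathcal H),\qquad \mathcal E_m(\mathcal H,\mathcal U)\le C\Big(\mathcal E_m(\mathcal H)+\frac1m\Big)\log^{5/2}m.$$

Two important cases remain. Margin bounds for classification error use the ramp loss, which is not convex. The square loss admits rates faster than $m^{-1/2}$. The next theorem treats both. Recall that a loss is *quasi-convex* if its sublevel sets are intervals, which holds for every convex or monotone loss. Put

$$D_j=\big(1+\log N(2^{-j-2},m)\big)\log^2(2m).$$

**Theorem 4.3.** *Let $\mathcal H\subseteq[0,1]^{\mathcal X}$, let $\mathcal U$ be arbitrary and let $m\ge2$. There are learners using $3m$ samples with the following guarantees.*

*(a) For every Lipschitz quasi-convex loss,*

$$\mathbb E\tilde R(\hat f)-\tilde R^*\le CL_\ell\big(\mathfrak R_m+m^{-1/2}\big)\log^3(2m).$$

*(b) For the square loss with labels in $[0,1]$, and integers $0\le j_0\le J\le\log_2m$,*

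$$\mathbb E\tilde R(\hat f)-\tilde R^*\le C\Big(2^{-J}+\sum_{j=1}^{j_0}\frac{D_j}m+\sum_{j=j_0+1}^{J}2^{-j}\sqrt{\frac{D_j}m}\Big).$$

For a class of pseudo-dimension $V$, part (b) with $j_0=J=\lfloor\log_2m\rfloor$ gives $\tilde{\mathcal O}(V/m)$. If $\log N(\epsilon,m)=\tilde{\mathcal O}(\epsilon^{-q})$, it gives $\tilde{\mathcal O}(m^{-2/(2+q)})$ for $q\le2$ and $\tilde{\mathcal O}(m^{-1/q})$ for $q>2$. These are the rates that Rakhlin, Sridharan and Tsybakov (2017) obtained without an adversary. Neither part involves a dual dimension.

The obstacle in proving this is that two functions can agree on the sample and still have very different robust losses. We get around it by building new functions. For $f\in\mathcal H$, let $I_f(x)$ be the smallest closed interval containing $f(\mathcal U(x))$. Measure how far a function $g$ can be pushed outside that interval by

$$\Delta(g,f;x)=\sup_{z\in\mathcal U(x)}\operatorname{dist}\big(g(z),I_f(x)\big).$$

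**Lemma 4.4 (Surrogate class).** *Let $J\le\log_2m$. From $m$ unlabeled inputs one can construct finite sets $\mathcal V_1,\dots,\mathcal V_J$, with $\log|\mathcal V_j|\le CD_j$, and assign to each $(v_1,\dots,v_J)\in\prod_j\mathcal V_j$ functions $u_0\equiv\frac12,u_1,\dots,u_J:\mathcal X\to[0,1]$, so that:*

1. *$u_j$ depends only on $v_1,\dots,v_j$, and $\sup_{z\in\mathcal X}|u_j(z)-u_{j-1}(z)|\le2^{-j}$.*
2. *If $\mathcal G$ is the set of all resulting $u_J$, then for every $P$ and every $f\in\mathcal H$,*

$$\mathbb E_S\min_{g\in\mathcal G}\mathbb E_x\,\Delta(g,f;x)\le2^{-J}+C\sum_{j=1}^J2^{-j}\min\{1,D_j/m\}.$$

The robust loss is Lipschitz in the uniform norm. Covering arguments therefore apply to $\mathcal G$, even if $\mathcal H$ has no finite uniform cover. Theorems 4.1 and 4.2 are proved in Appendix A, and Lemma 4.4 and Theorem 4.3 in Appendix B.

## 5 Learnability without robust learnability

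The preceding bounds rest on uniform convergence for the standard problem. In multiclass classification, a class can be learnable without uniform convergence (Daniely and Shalev-Shwartz, 2014). We show that an adversary can destroy this kind of learnability. Here we use the $0$–$1$ loss, and call a distribution *robustly realizable* if some hypothesis has zero robust risk.

**Theorem 5.1.** *Fix $\nu>0$ and let $\mathcal U(x)$ be the closed $\ell_2$ ball of radius $\nu$ in $\mathbb R^4$. For each $n\ge2$ there is a class $\mathcal H_n$ with $K=2+2^{n(n+1)/2}$ labels such that:*

1. *Without an adversary, some learner has expected error at most $1/(m+1)$ on every realizable distribution.*
2. *Every learner using $m\le n/2$ samples has expected robust error at least $1/4$ on some robustly realizable distribution.*

*There is also a single class with countably many labels for which the first statement holds and the second holds for every $m$.*

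Since $n\ge\sqrt{\log_2K}$, the sample complexity at constant error rises from $\mathcal O(1)$ to $\Omega(\sqrt{\log K})$. The lower bound allows improper and randomized learners. Hence no general reduction from robust to standard learning can have a sample complexity that depends only on that of the standard problem.

The construction uses a system of parity constraints. The constraints keep the label of each unseen example undetermined, but they prevent any two inputs from being shattered. Details are in Appendix C, together with the following upper bound.

**Proposition 5.2.** *Let $\mathcal H$ have $K$ labels and Natarajan dimension $d_N\ge1$, and let $m\ge d_N$. On every robustly realizable distribution, the plurality vote of robust ERMs over all subsamples has expected robust error at most*

$$\frac{4}{m+1}\Big(d_N\log_2\frac{e(m+1)K^2}{d_N}+2\Big).$$

Standard learning needs $\Omega(d_N)$ samples. At constant error, the worst-case price of robustness with $K$ labels thus lies between $\sqrt{\log K}$ and $\log K$, up to constants. We have not closed this gap.

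## 6 Applications

In both applications the loss is convex and $L_\ell$-Lipschitz. The proofs are in Appendix D.

**Supervised sparse coding.** For $\mathbf D\in\mathbb R^{d\times p}$ and $\lambda>0$, consider the problem

$$\min_{\alpha}\ \tfrac12\|x-\mathbf D\alpha\|_2^2+\lambda\|\alpha\|_1.$$

Let $\varphi^s_{\mathbf D}(x)$ be a solution supported on at most $s$ linearly independent atoms. Ties are broken by a fixed ordering of signed supports, and the output is zero if there is no such solution. For $s=\min(d,p)$ such a solution always exists (Tibshirani, 2013), so this case is the unrestricted Lasso encoder. Let $\mathcal H$ consist of the functions $\langle\mathbf w,\varphi^s_{\mathbf D}(x)\rangle$ clipped to $[-1,1]$, over all $\mathbf D$ and $\mathbf w$.

**Corollary 6.1.** *For $1\le s\le\min(d,p)$ and every threat model, the half-sample average of a robust ERM satisfies*

$$\mathbb E\tilde R(\bar A(S))\le\tilde R^*+CL_\ell\sqrt{\frac{sdp\log(2p)}m}.$$

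Up to logarithms, the bound of Sulam et al. (2020) is smaller by a factor $\sqrt s$. It requires a restricted isometry, bounded weights and an encoder gap, and the gap forces $\nu<\lambda/2$. Corollary 6.1 competes with every dictionary at every radius.

**Deep networks.** Let $\mathcal H$ be the class of scalar ReLU networks of depth $L$, without biases, whose weights satisfy $\|W_j\|_F\le M_j$. Write $\Gamma=\prod_jM_j$. Suppose that all perturbed inputs have Euclidean norm at most $B$. For $\ell_2$ attacks on the unit ball, $B=1+\nu$.

**Corollary 6.2.** *Let $\hat f$ be the average of $m$ robust ERMs, each trained on an independent, uniformly random subset of $S$. Then*

$$\mathbb E\tilde R(\hat f)\le\tilde R^*+CL_\ell B\Gamma\sqrt{L/m}.$$

This is the non-adversarial bound of Golowich, Rakhlin and Shamir (2018), up to a constant. Width and input dimension do not appear, even inside a logarithm.

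## 7 Conclusion

For real-valued classes, the complexity measures of standard learning also govern robust learning, provided the learner may aggregate hypotheses. No stability of the representation is needed. For multiclass problems the analogous principle is false, even for Euclidean attacks in four dimensions.

Three questions remain. The first is the exact dependence on the number of labels. The second is whether the logarithms in Theorems 4.2 and 4.3 can be removed. The third is when the robustness of an aggregate can be certified efficiently at a given input.

## Broader Impact

Our guarantees concern average performance under a specified threat model. They do not certify individual predictions, and they say nothing about attacks outside that model.

---

# Supplementary Material

## A Convex losses

### A.1 Proof of Theorem 4.1

**(a)** Fix $S$ and any points $z_i\in\mathcal U(x_i)$. Write $f_T=A(S_T)$ and $\ell_i(f)=\ell(y_i,f(z_i))$. Since $\bar A(S_{-i})=\mathbb E[f_T\mid i\notin T]$, convexity gives

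$$\ell_i(\bar A(S_{-i}))\le2\,\mathbb E_T\big[\mathbf 1_{i\notin T}\,\ell_i(f_T)\big].$$

The variables $\sigma_i=\mathbf 1_{i\notin T}-\mathbf 1_{i\in T}$ are independent uniform signs. Therefore

$$\begin{aligned}\sum_i\ell_i(\bar A(S_{-i}))&\le2\,\mathbb E_T\sum_{i\in T}\ell_i(f_T)+2\,\mathbb E_T\sum_i\sigma_i\ell_i(f_T)\\&\le2\,\mathbb E_T\sum_{i\in T}\tilde\ell(f_T,Z_i)+2m\,\mathfrak r(S).\end{aligned}$$

The last expression does not depend on the $z_i$. Taking the supremum over each of them proves (a).

**(b)** For a robust ERM and any $f\in\mathcal H$, we have $\sum_{i\in T}\tilde\ell(f_T,Z_i)\le\sum_{i\in T}\tilde\ell(f,Z_i)$. Hence every sample $S$ of size $t$ satisfies

$$\frac1t\sum_{i=1}^t\Big(\tilde\ell(\bar A(S_{-i}),Z_i)-\tilde\ell(f,Z_i)\Big)\le2\mathfrak r_t.\tag{1}$$

Take expectations with $t=m+1$, and use exchangeability and $\mathfrak r_{m+1}\le\mathfrak r_m$.

**(c)** We use the forward and backward martingale argument of Aden-Ali et al. (2023), applied to agnostic learning by Dughmi et al. (2025). Fix $f\in\mathcal H$. For $m/2<t\le m$, set

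$$f_t=\bar A(Z_1,\dots,Z_{t-1}),\qquad X_t=\tilde\ell(f_t,Z_t)-\tilde\ell(f,Z_t)\in[-b,b].$$

In the forward direction, $\mathbb E[X_t\mid Z_1,\dots,Z_{t-1}]=\tilde R(f_t)-\tilde R(f)$.

For the backward direction, let $\mathcal F_t$ be generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_m$. These $\sigma$-fields decrease with $t$, and $X_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_t$, the point $Z_t$ is uniform on the multiset. By (1), $\mathbb E[X_t\mid\mathcal F_t]\le2\mathfrak r_t\le4\mathfrak r_m$.

Apply the Azuma–Hoeffding inequality in each direction, with failure probability $\delta/2$. With probability at least $1-\delta$,

$$\frac2m\sum_t\big(\tilde R(f_t)-\tilde R(f)\big)\le\frac2m\sum_tX_t+2b\sqrt{\frac{\log(2/\delta)}m}\le4\mathfrak r_m+4b\sqrt{\frac{\log(2/\delta)}m}.$$

Since $\tilde R$ is convex, the left side is at least $\tilde R(\hat f)-\tilde R(f)$. Finally, let $\tilde R(f)$ decrease to $\tilde R^*$. ∎

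### A.2 Proof of Theorem 4.2

By Theorem 4.1(b), $\mathcal E_m(\mathcal H,\mathcal U)\le\mathcal E_m^{\rm co}(\mathcal H,\mathcal U)\le2\mathfrak R_m$. It remains to bound $\mathfrak R_m$ by the standard minimax risks.

**Learners in the convex hull.** Fix $m$ points, and let $\rho$ be their Rademacher average. Repeat each eight times to get $z_1,\dots,z_{8m}$. Label these by $y_i=(1+\sigma_i)/2$, and let $P$ be uniform on the labeled list. The loss of $f$ on item $i$ is $\frac12-\sigma_i(f(z_i)-\frac12)$.

A sum of eight random signs has expected absolute value at least $2$. Conditioning on the signs of the $m$ such sums and applying Jensen's inequality, the best hypothesis has expected risk at most $\frac12-\frac\rho4$.

A learner sees at most $m$ items, and its output is independent of the other signs. If it lies in the convex hull of $\mathcal H$, the seen items contribute at most $m\mathfrak R_m$ to $\mathbb E\sum_i\sigma_i(\hat f(z_i)-\frac12)$. Its expected risk is thus at least $\frac12-\frac{\mathfrak R_m}8$. Letting $\rho\to\mathfrak R_m$ gives $\mathcal E_m^{\rm co}(\mathcal H)\ge\mathfrak R_m/8$, which proves the first inequality.

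**Arbitrary learners.** Fix $\gamma>0$ with $k=\min(\mathrm{fat}_\gamma,m)\ge1$. Take $k$ shattered points, their levels $s_j$, and one hypothesis for each sign pattern. Round each value away from $s_j$ to a multiple of $1/m$. This gives a set $V$ of $2^k$ vectors with distinct sign patterns and at most $Q=m+1$ values per coordinate.

We use a counting argument of Alon et al. (1997). A *box* is a set $I\subseteq[k]$ with grid values $a_j\le s_j-\gamma$ and $b_j\ge s_j+\gamma$ for $j\in I$. A set $V'\subseteq V$ *realizes* the box if its restriction to $I$ contains $\prod_{j\in I}\{a_j,b_j\}$. Let $t(V')$ count the realized boxes, including the empty one. We claim that for nonempty $V'$,

$$t(V')\ge|V'|^{1/\log_2(2kQ)}.$$

This is clear for singletons. If $|V'|\ge2$, some coordinate $j$ takes each sign on at least $|V'|/(2k)$ vectors. Otherwise more than half of the vectors would share the majority sign pattern. Keep the most frequent value on each side, obtaining sets $V_+$ and $V_-$ of size at least $|V'|/(2kQ)$. Their boxes do not involve $j$, and a box realized by both extends to a further box involving $j$. So $t(V')\ge t(V_+)+t(V_-)$, and the claim follows by induction.

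There are at most $(1+kQ^2)^{k'}$ boxes with at most $k'$ coordinates. Hence $V$ realizes a box with $k'\ge\max\{1,ck/\log^2m\}$ coordinates.

Let $x$ be uniform on these $k'$ points, and set $\beta=\frac14\sqrt{k'/m}$. For $\tau\in\{\pm1\}^{k'}$, give point $j$ the label $b_j$ with probability $(1+\beta\tau_j)/2$, and $a_j$ otherwise. Some hypothesis is within $1/m$ of the Bayes risk. A prediction on the wrong side of $(a_j+b_j)/2$ has conditional excess risk at least $\beta\gamma$.

Flipping $\tau_j$ changes the law of the sample by at most $4\beta^2m/k'=1/4$ in Kullback–Leibler divergence. By Pinsker's inequality, for uniform $\tau$ any learner is on the wrong side with probability at least $1/4$. Thus $\mathcal E_m(\mathcal H)+1/m\ge\beta\gamma/4$. For all $\gamma$, we obtain

$$\gamma\sqrt{\min(\mathrm{fat}_\gamma,m)/m}\le\theta:=C\big(\mathcal E_m(\mathcal H)+1/m\big)\log m.$$

In particular, $\mathrm{fat}_\gamma\le m\theta^2/\gamma^2$ whenever $\gamma>\theta$.

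The empirical $L_2$ entropy at scale $\epsilon$ is at most $C\,\mathrm{fat}_{c\epsilon}\log(2/\epsilon)$ (Mendelson and Vershynin, 2003). We may assume $\theta<c/2$, since otherwise $\mathfrak R_m\le C\theta$. Dudley's bound now gives

$$\mathfrak R_m\le C\theta+C\int_{2\theta/c}^1\frac\theta\epsilon\sqrt{\log(2/\epsilon)}\,d\epsilon\le C\theta\log^{3/2}m.\qquad∎$$

## B The surrogate class

### B.1 One scale

**Lemma B.1.** *Let $\epsilon=2^{-j}\ge1/m$. From $x_1,\dots,x_m$ one can construct a set $\mathcal V\subseteq[0,1]^{\mathcal X}$ with $\log|\mathcal V|\le CD_j$ such that, for every $f\in\mathcal H$,*

$$\mathbb E_S\min_{v\in\mathcal V}\Pr_x\big[\Delta(v,f;x)>\epsilon\big]\le CD_j/m.$$

*Proof.* We follow the boosting and compression strategy of Montasser et al. (2019) and Attias and Hanneke (2023). The difference is the weak learner, which aggregates over subsamples as in Montasser (2026).

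Put $E=\log_2N(\epsilon/4,m)$ and $k=\lceil12(E+2)\rceil$. If $k\ge m$, the claim is trivial with $\mathcal V=\{1/2\}$. So assume $k<m$.

A *constraint* is a pair $(x,I)$, where $I\subseteq[0,1]$ is a closed interval whose endpoints are multiples of $\epsilon/4$. A function *satisfies* the constraint if it maps $\mathcal U(x)$ into $I$. It *respects* the constraint if it maps $\mathcal U(x)$ to within distance $\epsilon/2$ of $I$.

For each tuple $W$ of constraints, fix $h_W\in\mathcal H$ satisfying all of them, or an arbitrary hypothesis if none does. Let $B_W(z)$ be the lower median of $h_{W_T}(z)$ over all index subsets $T$.

*Step 1: leave-one-out.* Let $W$ consist of $k+1$ constraints $(x_i,I_i)$ satisfied by a common hypothesis. Call $i$ *bad* if $B_{W_{-i}}$ does not respect constraint $i$. For bad $i$, let $z_i\in\mathcal U(x_i)$ witness the failure. For other $i$, choose any $z_i\in\mathcal U(x_i)$. For uniform $T\subseteq[k+1]$, define

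$$V_T=\{i:\operatorname{dist}(h_{W_T}(z_i),I_i)>\epsilon/2\}.$$

If $i$ is bad, the definition of the median gives $\Pr[i\in V_T\mid i\notin T]\ge1/2$. The number of bad indices is therefore at most $4\,\mathbb E|V_T|$.

Fix an $\epsilon/4$-cover of $\mathcal H$ on the points $z_i$, of size at most $2^E$. For each of its vectors $w$, let $V(w)=\{i:\operatorname{dist}(w_i,I_i)>\epsilon/4\}$. If $w$ approximates $h_{W_T}$, then $V(w)$ contains $V_T$ and is disjoint from $T$. A union bound yields $\Pr[|V_T|\ge t]\le2^{E-t}$, so $\mathbb E|V_T|\le E+2$. At most a third of the indices are bad.

*Step 2: boosting.* Fix $f$, and round each $I_f(x_i)$ outward to obtain $m$ constraints that $f$ satisfies. Let $\mu$ be any distribution on these constraints. Apply Step 1 to $k+1$ independent draws from $\mu$. By exchangeability, some $k$-tuple $W$ has $B_W$ respecting constraints of total $\mu$-mass at least $2/3$.

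By the minimax theorem, there is a distribution on $k$-tuples under which each constraint is respected with probability at least $2/3$. Draw $R=2\lceil9\log m\rceil+1$ tuples from it. Since $me^{-R/18}<1$, Hoeffding's inequality shows that, for some draw, every constraint is respected by a majority of $B_{W_1},\dots,B_{W_R}$. Their pointwise median $v$ then respects every constraint. Hence $\Delta(v,f;x_i)\le\epsilon$ for all $i$.

*Step 3: compression.* Let $\mathcal V$ contain the medians built in this way from all lists of $kR$ sample indices and grid intervals. It does not depend on $f$. The number $M$ of lists is at most $(25m^3)^{kR}$, so $\log M\le CD_j$.

If $kR>m/2$, the required bound is trivial. Otherwise, the function given by a fixed list is independent of at least $m/2$ sample points. The probability that some list gives a function with no failure on the sample, but with failure probability above $t$, is at most $Me^{-tm/2}$. Integrating over $t$, the function from Step 2 has expected failure probability at most $2(\log M+1)/m$. ∎

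### B.2 Proof of Lemma 4.4

Let $\mathcal V_j$ be the set from Lemma B.1 at scale $\epsilon_j=2^{-j}$. Given $v_1,\dots,v_J$, define $u_j(z)$ by clipping $v_j(z)$ to the interval

$$[\,u_{j-1}(z)-\epsilon_j,\ u_{j-1}(z)+\epsilon_j\,].$$

This preserves the range $[0,1]$ and gives the first property.

Fix $f$, $x$ and $z\in\mathcal U(x)$. Write $e_j=\operatorname{dist}(u_j(z),I_f(x))$, so $e_0\le1$. We always have $e_j\le e_{j-1}+\epsilon_j$. If $\Delta(v_j,f;x)\le\epsilon_j$, we have the stronger bound

$$e_j\le\max\{\epsilon_j,\ e_{j-1}-\epsilon_j\}.$$

This is immediate when $u_j(z)=v_j(z)$. Suppose instead that $u_j(z)=u_{j-1}(z)+\epsilon_j<v_j(z)$. Then $u_j(z)$ is at most $\max I_f(x)+\epsilon_j$ and at least $\min I_f(x)-e_{j-1}+\epsilon_j$. The remaining case is symmetric.

Since $\epsilon_{j-1}=2\epsilon_j$, induction gives

$$\Delta(u_J,f;x)\le\epsilon_J+2\sum_{j=1}^J\epsilon_j\,\mathbf 1\big[\Delta(v_j,f;x)>\epsilon_j\big].$$

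Choose each $v_j$ to attain the minimum in Lemma B.1, and take expectations. ∎

### B.3 Proof of Theorem 4.3

Split the data into three parts of size $m$, and build $\mathcal G$ from the first. Fix $f\in\mathcal H$. A continuous quasi-convex loss attains its maximum over $I_f(x)$ at an endpoint, so

$$\tilde\ell(g,Z)\le\tilde\ell(f,Z)+L_\ell\Delta(g,f;x).$$

By Lemma 4.4, there is $g^*\in\mathcal G$, independent of the other two parts, with

$$\mathbb E\tilde R(g^*)\le\tilde R(f)+CL_\ell\Big(2^{-J}+\sum_{j=1}^J2^{-j}\min\{1,D_j/m\}\Big).\tag{2}$$

We now use the aggregation-of-leaders scheme of Rakhlin et al. (2017). Group the tuples $(v_1,\dots,v_J)$ into cells according to their first $j_0$ entries. In each cell, choose a *leader* whose function $u_J$ minimizes the empirical robust risk on the second part.

Within the cell of $g^*$, the function $u_{j_0}$ is fixed. The increment $\tilde\ell(u_j,\cdot)-\tilde\ell(u_{j-1},\cdot)$ is bounded in absolute value by $L_\ell2^{-j}$, and it ranges over at most $\exp(C\sum_{l=j_0+1}^jD_l)$ functions. Hoeffding's maximal inequality, summed over $j$, shows that the leader $\hat g$ of this cell satisfies

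$$\mathbb E\big[\tilde R(\hat g)-\tilde R(g^*)\big]\le CL_\ell\sum_{j=j_0+1}^J2^{-j}\sqrt{\frac{\sum_{l=j_0+1}^jD_l}m}\le CL_\ell\sum_{j=j_0+1}^J2^{-j}\sqrt{\frac{D_j}m}.\tag{3}$$

**(a)** Take $j_0=0$ and $J=\lfloor\log_2m\rfloor$, and output the only leader. By (2) and (3), its expected excess risk is at most $CL_\ell(2^{-J}+\sum_j2^{-j}\sqrt{D_j/m})$.

Let $k=\min(\mathrm{fat}_\gamma,m)$. Repeating each of $k$ shattered points $\lfloor m/k\rfloor$ times and applying Khintchine's inequality gives $k\le4m\mathfrak R_m^2/\gamma^2$. The covering bound of Alon et al. (1997) gives

$$\log N(\epsilon,m)\le C\big(1+\min(\mathrm{fat}_{\epsilon/4},m)\big)\log^2(2m/\epsilon).$$

Thus $D_j\le C(1+4^jm\mathfrak R_m^2)\log^4(2m)$. Summing over $j$ proves (a).

**(b)** Write $\tilde\ell(g,Z)=r_g(Z)^2$, where $r_g(Z)=\sup_{z\in\mathcal U(x)}|g(z)-y|$ is convex in $g$. The function $r\mapsto e^{-r^2/2}$ is concave and decreasing on $[0,1]$. Hence $e^{-\tilde\ell(g,Z)/2}$ is concave in $g$.

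Let $g_1,\dots,g_M$ be the leaders, so $\log M\le C\sum_{j=1}^{j_0}D_j$. On the third part $Z_1,\dots,Z_m$, let $\bar g_t$ be their mixture with weights proportional to $\exp(-\frac12\sum_{i<t}\tilde\ell(g_a,Z_i))$. Concavity and telescoping of the normalizing constants give

$$\sum_{t=1}^m\tilde\ell(\bar g_t,Z_t)\le\min_a\sum_{t=1}^m\tilde\ell(g_a,Z_t)+2\log M.$$

Since $\bar g_t$ is independent of $Z_t$, the average $\hat f=\frac1m\sum_t\bar g_t$ satisfies $\mathbb E\tilde R(\hat f)\le\mathbb E\tilde R(\hat g)+C\sum_{j=1}^{j_0}D_j/m$. Combine this with (2) and (3), using $L_\ell=2$. ∎

## C Multiclass classification

### C.1 Proof of Theorem 5.1

The parity constraints below are those of the nonlocal box of Popescu and Rohrlich (1994), and the two orthogonal circles form Lenz's unit-distance configuration. The lower bound follows the neighboring-sample viewpoint of Montasser et al. (2022). Related structures without squares were used by Brukhim et al. (2022) to separate multiclass dimensions.

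**Construction.** A *configuration* $\omega$ consists of bits $y_i$ and $r_{ij}$, for distinct $i,j\in[n]$, subject to

$$r_{ij}+r_{ji}=y_iy_j\pmod 2.\tag{4}$$

There are $2^{n(n+1)/2}$ configurations. The $i$-th *card* of $\omega$ is $\omega_i=(y_i,(r_{ij})_{j\ne i})$, and $y_i$ is the *bit* of that card.

Choose points $o_1,\dots,o_n\in\mathbb R^4$ at mutual distances at least $10\nu$. Give the possible cards $a$ distinct angles $\theta_a\in[0,2\pi)$, and set

$$x_{i,a}=\begin{cases}o_i+\sqrt2\,\nu\,(\cos\theta_a,\sin\theta_a,0,0)&\text{if $a$ has bit }0,\\ o_i+\sqrt2\,\nu\,(0,0,\cos\theta_a,\sin\theta_a)&\text{if $a$ has bit }1.\end{cases}$$

The balls $\mathcal U(x_{i,a})$ with a common index $i$ form a *cluster*, and different clusters are disjoint. Within a cluster, centers with opposite bits are at distance exactly $2\nu$. Their balls meet only at the midpoint, and the midpoint determines both cards.

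Give each configuration its own label $\star_\omega$, and let $\mathcal H_n$ consist of the functions

$$h_\omega(z)=\begin{cases}y_i&\text{if }z\in\mathcal U(x_{i,\omega_i})\text{ for some }i,\\ \star_\omega&\text{otherwise.}\end{cases}$$

**No two points receive all four binary labelings.** Suppose that $z$ and $z'$ do. They lie in different clusters $i\ne j$, because each hypothesis uses only one binary label per cluster.

Since $z$ can receive both bits, it lies in the balls of exactly one card $a^0$ with bit $0$ and one card $a^1$ with bit $1$. Define $b^0,b^1$ likewise for $z'$. Let $\alpha_u$ be the entry $r_{ij}$ of $a^u$, and let $\beta_v$ be the entry $r_{ji}$ of $b^v$. By (4), realizing the labeling $(u,v)$ requires

$$\alpha_u+\beta_v=uv\pmod2.$$

Adding the four equations gives $0=1$, a contradiction.

**Standard learning.** If a label $\star_\omega$ appears in the sample, output $h_\omega$. Otherwise, consider the purely binary labelings that $\mathcal H_n$ induces on the training inputs together with the test input. We have just shown that they have VC dimension at most one. Their one-inclusion graph therefore has an orientation with out-degree at most one (Haussler et al., 1994). Predict with such an orientation, chosen as a function of the unordered inputs, as in Alon et al. (2021).

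Consider any realizable list of $m+1$ examples, and hold out each in turn.

- If all labels are binary, the orientation makes at most one mistake.
- If exactly one label is a star, a mistake can occur only when that example is held out.
- If at least two labels are stars, there are no mistakes.

By exchangeability, the expected error is at most $1/(m+1)$.

**Robust learning.** Draw $\omega$ uniformly, and let $P_\omega$ be uniform on the $n$ examples $(x_{i,\omega_i},y_i)$. The hypothesis $h_\omega$ has zero robust risk. If $m\le n/2$, the test index $i$ is absent from the training indices with probability at least $1/2$. Condition on such indices and on the learner's randomness.

Define $\omega'$ by flipping $y_i$ and replacing $r_{ij}$ by $r_{ij}+y_j$ for every $j\ne i$. This preserves (4), is an involution, and changes no card except the $i$-th. The learner thus sees the same sample under $\omega$ and $\omega'$, and returns the same predictor.

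The two test examples have opposite labels, and their balls intersect. The predictor has robust loss $1$ on at least one of them. Averaging over $\omega$ and the indices, the expected robust error is at least $1/4$.

**A single class.** Place the constructions for all $n$ in disjoint regions of $\mathbb R^4$, with distinct star labels. No hypothesis assigns binary labels in two of these regions, so it remains true that no two points receive all four binary labelings. The standard learner is unchanged, and the lower bound holds for every $m$. ∎

### C.2 Proof of Proposition 5.2

Fix $m+1$ robustly realizable examples. Call $i$ *bad* if the vote trained without example $i$ errs at some $z_i\in\mathcal U(x_i)$. For other $i$, choose any $z_i\in\mathcal U(x_i)$.

Let $V_T$ be the set of indices $i$ at which $A(S_T)$ mislabels $z_i$. It is disjoint from $T$. A wrong plurality vote has at least half of its voters wrong, so there are at most $4\,\mathbb E|V_T|$ bad indices.

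On the points $z_i$, the class induces at most $M=(e(m+1)K^2/d_N)^{d_N}$ labelings (Haussler and Long, 1995). As in Lemma B.1, $\Pr[|V_T|\ge t]\le M2^{-t}$, so $\mathbb E|V_T|\le\log_2M+2$. Exchangeability completes the proof. ∎

## D Proofs for the applications

**Proof of Corollary 6.1.** There are at most $(2p+1)^s$ signed supports $(I,\xi)$. If $\det(\mathbf D_I^\top\mathbf D_I)>0$, the corresponding candidate solution is

$$\alpha_I=(\mathbf D_I^\top\mathbf D_I)^{-1}(\mathbf D_I^\top x-\lambda\xi).$$

It is a Lasso solution with this signed support exactly when its signs are $\xi$ and $|\mathbf D_j^\top(x-\mathbf D_I\alpha_I)|\le\lambda$ for all $j\notin I$.

After multiplication by the determinant, these conditions and the comparison $\langle\mathbf w_I,\alpha_I\rangle>t$ become $\mathcal O(p)$ polynomial inequalities of degree $\mathcal O(s)$. Tie-breaking and clipping only add Boolean operations and comparisons of $t$ with constants.

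A class defined by a Boolean formula in $M$ polynomial inequalities of degree $\kappa$, with $k$ real parameters, has VC dimension at most $2k\log_2(8e\kappa M)$ (Goldberg and Jerrum, 1995). With $k=(d+1)p$, the pseudo-dimension of $\mathcal H$ is therefore $V=\mathcal O(sdp\log(2p))$. Haussler's (1995) packing bound and Dudley's integral give $\mathfrak R_m\le C\sqrt{V/m}$. Now apply Theorem 4.1(b). ∎

**Proof of Corollary 6.2.** Take $\mathcal X$ to be the ball of radius $B$. Golowich et al. (2018, Theorem 1) prove that $\mathfrak R_m\le CB\Gamma\sqrt{L/m}$. By Theorem 4.1(b), it suffices to compare $\hat f$ with $\bar A(S)$.

Given $S$, the sampled networks $f_1,\dots,f_m$ are independent with mean $\bar A(S)$. They all vanish at $0$, so symmetrization gives

$$\mathbb E\sup_{\|z\|_2\le B}|\hat f(z)-\bar A(S)(z)|\le\frac4m\,\mathbb E\sup_{\|z\|_2\le B}\sum_t\sigma_tf_t(z).$$

Each $f_t(z)$ is a $(\Gamma/M_1)$-Lipschitz function of $W_1^{(t)}z$. By the vector contraction inequality (Maurer, 2016), with independent sign vectors $\boldsymbol\sigma_t$, the expectation on the right is at most

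$$\sqrt2\,\frac{\Gamma}{M_1}\,B\;\mathbb E\Big\|\sum_t(W_1^{(t)})^\top\boldsymbol\sigma_t\Big\|_2\le\sqrt{2m}\,B\Gamma.$$

Replacing $\bar A(S)$ by $\hat f$ therefore increases the expected robust risk by at most $4\sqrt2\,L_\ell B\Gamma/\sqrt m$. ∎
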